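# Direct solution of the multi-joint inverse load sharing problem from a few generic ramp contractions

Claude

*Autonomous unpublished manuscript*

**Summary**: Let $n$ muscles with known moment arms act on $d\ge2$ degrees of freedom and minimize an additive objective function, with a separate unknown term for each muscle. The terms are assumed strictly convex, and their derivatives are assumed to be a common power of force times smooth positive factors. Forces are recorded along $m$ isometric ramps from rest, each recruiting all $n$ muscles.

For moment arms in general position and almost all ramp directions, we prove that the objective is determined whenever $m(n-d)>n$. It is determined up to trivial changes, on the force range common to the ramps. If $m(n-d)\le n$, this fails for every power law. Thus two ramps suffice when $n>2d$. Identification holds among all continuously differentiable additive objectives. It is Hölder stable under an a priori bound, and is realized by a Koenigs-type limit. Without general position we give a combinatorial sufficient condition for identification near rest, which is necessary except possibly in a borderline case.

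**Introduction**: A limb has more muscles than degrees of freedom, so joint moments do not fix muscle forces. The usual remedy is to postulate an objective function, most often a power law [2]. Inverse optimization asks which function the observed forces actually minimize.

Siemieński [10] treated one joint and one function shared by all muscles. There a force-force curve turns the Lagrange condition into Schröder's equation, which is solved by Koenigs's limit [6]. Washburn and Simons [13] recently used the same equation to identify a shared potential on small graphs, leaving general coupled systems and the stability of the iteration open.

For several constraints and a separate function for each muscle, the basic uniqueness theorem is that of Terekhov et al. [11, 12]. It assumes nothing at zero force, but it needs the optimal forces for an open, $d$-dimensional set of loads. An experiment supplies only a few curves. A curve is known to suffice for certain scalar Cauchy-type equations [9], and finitely many points suffice when only one gain per coordinate is unknown [7]. To our knowledge, it was not known whether finitely many curves can determine $n$ unknown functions in the multi-joint problem.

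**Objective**: To find how many ramp contractions determine an additive objective function, to construct that function from them, and to bound the effect of errors.

**Methods**: The Lagrange conditions form an overdetermined system of Schröder-type equations. We show that for almost all directions its linearization at rest admits only one positive exponent. A Mellin transform argument, of the kind used at conical points [5], then shows that two suitably normalized solutions agree to infinite order in a weak sense. A contracting recursion makes them equal. The use of Ax's theorem for exponential sums follows an idea found in [14].

*1. Ramps.* The moment arm vectors $r_1,\dots,r_n$ are the columns of a $d\times n$ matrix $R$ of rank $d$, where $2\le d<n$. Any two columns are assumed linearly independent. They are *in general position* if any $d$ of them are independent.

Let $V$ be the row space of $R$, and assume that its set $V_+$ of positive vectors is nonempty. Put $q=n-d$ and fix a $q\times n$ matrix $N$ with kernel $V$. Products, powers and logarithms of vectors are taken coordinatewise, and subspaces are complexified when needed. The load sharing problem is

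$$RF=M,\qquad F\ge0,\qquad K=\sum_i J_i(F_i)\to \text{Minimum}.\tag{1}$$

We call $K$ *regular* if

$$\varphi_i(x):=J_i'(x)=x^pg_i(x),\qquad p>0,\quad g_i\in C^\infty[0,\infty),\quad c_i:=g_i(0)>0,$$

and $\varphi_i'>0$ on $(0,\infty)$. It is a *power law* if the $g_i$ are constant. Write $\varphi(F)=(\varphi_i(F_i))_i$. A positive $F$ solves (1) with $M=RF$ exactly when $\varphi(F)\in V$.

For $y\in V_+$ put $\alpha=(y/c)^{1/p}$ and $e=R\alpha$. The map $y\mapsto e$ is injective, because $\alpha$ is the unique optimum of a power law at load $e$. Its differential has the form $RDR^T$ with $D$ positive diagonal. It is therefore a diffeomorphism onto an open cone $\mathcal C$ of load directions.

For $e\in\mathcal C$, apply the implicit function theorem to $RG=e$, $N(G^pg(tG))=0$. The linearization $(R,ND)$ is invertible, so the optimum for $M=te$ is a smooth curve $F(t)=tG(t)=t\alpha+O(t^2)$. A *ramp* is this curve on any interval $[0,T]$ such that all forces are positive for $0<t\le T$.

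Consider $m$ ramps $F_k(t)$, with associated $y_k,\alpha_k,e_k,T_k$. An additive objective with derivatives $\psi_i\in C[0,\infty)$ *explains* them if it has the same minimizers. We use only the resulting Lagrange condition

$$N\psi(F_k(t))=0,\qquad 0\le t\le T_k,\quad k=1,\dots,m.\tag{2}$$

The *trivial* solutions are $\psi=a\varphi+v$ with $a\in\mathbb R$ and $v\in V$. The term $v$ adds to the objective a function of the load alone.

For $z\in\mathbb C^{mn}$ let $Q(z)$ be the $mq\times n$ matrix with row blocks $N\,\mathrm{diag}(z_k)$. Put

$$P(s)=Q(\alpha^s)=Q(y^{s/p})\,\mathrm{diag}(c^{-s/p}).$$

For a set $X$ of muscles let $\rho(X)$ be the rank of its moment arm vectors. Let $V_X$ be the space of vectors in $V$ supported on $X$. Its dimension is $d_X=d-\rho(X^c)$, and the columns of $N$ indexed by $X$ have rank $|X|-d_X$. We use two conditions:

- **(A)** $m(|X|-d_X)>|X|$ for every nonempty $X$.
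- **(B)** $m\big(\sum_{j=1}^t\rho(X_j)-d\big)\ge t-1$ for every partition of the muscles into nonempty sets $X_1,\dots,X_t$.

*2. A contracting recursion.*

**Lemma 1.** *Suppose that (A) holds, possibly with equalities, and that the numbers $\log y_{ki}$ are rationally independent. Then there are a partition $I_1,\dots,I_m$ of the muscles, numbers $x_i>0$, and for each $i\in I_k$ an expansion $r_i=\sum_{j\notin I_k}a_{ij}r_j$, such that*

$$a_{ij}\ne0\ \Longrightarrow\ \alpha_{kj}/x_j<\alpha_{ki}/x_i .$$

*Proof.* Call $I$ removable if $\rho(I^c)=d$. These sets are the independent sets of the columns of $N$. By Edmonds [3], their indicator vectors have convex hull $\mathcal P=\{\xi\ge0:\sum_{i\in X}\xi_i\le|X|-d_X\text{ for all }X\}$, and the intersection of two matroid polytopes has integer vertices.

The polytope $\{(\xi_k)\in\mathcal P^m:\sum_k\xi_k=\mathbf 1\}$ is a face of such an intersection, and it contains the point $\xi_k=\mathbf 1/m$. Its vertices are thus partitions into removable sets. By rational independence, $\sum\xi_{ki}\log\alpha_{ki}$ has a unique maximizing vertex $(I_k)$. This vertex remains optimal when the weights with $i\in I_k$ are lowered by a small $\delta>0$.

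Linear programming duality gives multipliers $\log x_i$ such that each $I_k$ maximizes, over removable sets, the sum of the weights $\log(\alpha_{ki}/x_i)-\delta\,1_{I_k}(i)$. Expand $r_i$, for $i\in I_k$, in a basis chosen from $I_k^c$. If $a_{ij}\ne0$, replacing $i$ by $j$ keeps $I_k$ removable. So the weight of $j$ is at most that of $i$. ∎

For $i\in I_k$, define the force-force functions $h_{ij}=F_{kj}\circ F_{ki}^{-1}$ near zero. Equation (2) implies

$$\psi_i(x)=\sum_j a_{ij}\,\psi_j(h_{ij}(x))=:(S\psi)_i(x),\qquad 0\le x\le\delta x_i.\tag{3}$$

Here $\delta$ is chosen so small that $h_{ij}'>0$ and $h_{ij}(x)/x_j\le\theta x/x_i$, with $\theta<1$, whenever $a_{ij}\neq0$. Fix $A\ge2$ with $\sum_j|a_{ij}|\le A$ for all $i$.

*3. The exponents.*

**Lemma 2.** *For almost every $y\in V_+^m$, the kernel of $Q(y)$ equals $\mathbb C\mathbf 1$ if and only if (B) holds.*

*Proof.* Write $y_k=R^T\lambda_k$ and $\Lambda=(\lambda_1,\dots,\lambda_m)$. Kernel vectors $b$ correspond bijectively to $d\times m$ matrices $\Lambda'$ with $r_i^T\Lambda'=b_i\,r_i^T\Lambda$ for all $i$. These are the matrices orthogonal to every $U_i\cap\Lambda^\perp$, where $U_i=r_i\otimes\mathbb R^m$.

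Lovász's theorem [8] states that, for nonzero subspaces $U_i$ and a generic hyperplane $H$,

$$\dim\sum_i(U_i\cap H)=\min_{\text{partitions}}\ \sum_j\Big(\dim\sum_{i\in X_j}U_i-1\Big).$$

The kernel thus has dimension $md-\min\sum_j(m\rho(X_j)-1)$. This equals one exactly under (B). ∎

**Lemma 3.** *Under (A) and (B), for almost every $y\in V_+^m$:*

*(a) $P(s)$ is injective for $\operatorname{Re}s>-p$, $s\ne0,p$;*

*(b) $\ker P(p)=\mathbb Cc$, and $P'(p)c$ is not in the range of $P(p)$;*

*(c) for each vertical strip there is $C$ such that $|P(s)b|\ge|s|^{-C}|b|$ for all $b$, whenever $s$ is in the strip and $|\operatorname{Im}s|$ is large.*

*Proof.* We work with $Q(y^s)$, for which the exponent $p$ becomes $1$. Put $L=mn$, $\nu=(k,i)$ and $\ell_\nu=\log y_\nu$.

The $y_\nu$ are pairwise nonproportional linear forms on $V^m$. Analytic continuation around one hyperplane $y_\nu=0$ therefore adds $2\pi\mathrm i$ to $\ell_\nu$ and leaves the other logarithms unchanged. In particular, the $\ell_\nu$ are algebraically independent over $\mathbb C$.

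Let $W$ be the algebraic set where $Q(z)$ is not injective. Suppose $Q(z)$ has a kernel vector with support $X$. Then $z|_X$ belongs to

$$W_X=\text{Zariski closure of }\{(v_{ki}/b_i)_{k\le m,\ i\in X}:\ v_k\in V_X,\ b_i\neq0\}.$$

This variety has dimension at most $md_X+|X|-1$. By (A) it has codimension at least two, and hence $\dim W\le L-2$.

We use two tools.

- *Ax's theorem* [1]. Let $f_1,\dots,f_l$ be holomorphic on a domain, and let $r$ be the dimension of the space of rational vectors $\mu$ with $\mu\cdot f$ constant. Then $\operatorname{trdeg}_{\mathbb C}\mathbb C(f,e^f)\ge l-r+\operatorname{rank}df$.
- *The graph alternative.* An analytic subset of an open set in $\mathbb C^D\times\mathbb C$ either contains the graph of a holomorphic function on an open subset of $\mathbb C^D$, or projects into countably many complex submanifolds of positive codimension. These meet $\mathbb R^D$ in a null set. The alternative follows by stratifying according to the rank of the projection.

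*Part (a).* It suffices to exclude a holomorphic $s(y)$, with $\operatorname{Re}s>-1$ and $s\ne0,1$, such that $y^{s(y)}\in W$ on a complex open set.

Apply Ax's theorem to the $2L$ functions $\ell,s\ell$. The lower bound is $2L-r+md$. The families $\ell$, $y$ and $y^s$ contribute at most $L$, $md$ and $L-2$ to the transcendence degree. The function $s$ contributes at most one, and nothing if $r\ge1$. Consequently $r\ge2$.

So $s$ has two representations

$$s=\frac{\text{affine function of }\ell}{\mu\cdot\ell}=\frac{\text{affine function of }\ell}{\tilde\mu\cdot\ell}$$

with $\mu,\tilde\mu$ independent. Unique factorization in $\mathbb C[\ell]$ makes $s$ constant.

If $s$ is not an integer, continuation multiplies each $y_\nu^s$ independently by $e^{2\pi\mathrm is}\ne1$. Every maximal minor of $Q$ is affine in each $z_\nu$, and now vanishes on a product of two-point sets. It vanishes identically, contrary to $\dim W<L$.

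If $s\ge2$ is an integer, irreducibility of $V^m$ gives one $X$ with $y^s|_X\in W_X$ for all complex $y\in V^m$. Take $y\in V_X^m$ and use the invariance of $W_X$ under division of columns by the $b_i$. It follows that $z\mapsto z^s$ maps $W_X$ into itself. Hence $y^{s^j}|_X\in W_X$ for all $j\ge1$ and all $y\in V^m$.

Now choose a positive $y$ with rationally independent logarithms. Any nonzero polynomial evaluated at $y^\sigma$ has a single dominant monomial as $\sigma\to\infty$. So it cannot vanish on all these points, a contradiction.

*Part (b).* By Lemma 2, we need only show that $\big(Q(y)\mid Q(y\log y)\mathbf 1\big)$ has rank $n$ almost everywhere. Otherwise its $n\times n$ minors vanish identically, on every branch of the logarithms.

Subtract branches at a point where $Q(y)$ has rank $n-1$. The range of $Q(y)$ must then contain each column of $N$, placed in any one of the $m$ blocks. These vectors span $\mathbb C^{mq}$. But (A), applied to the set of all muscles, gives $mq>n$.

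*Part (c).* Call $y^0$ typical if the numbers $\ell_\nu(y^0)$ are rationally independent and

$$(\mu\cdot\ell)\,d(\tilde\mu\cdot\ell)-(\tilde\mu\cdot\ell)\,d(\mu\cdot\ell)\ne0\quad\text{at }y^0\tag{4}$$

for all independent $\mu,\tilde\mu\in\mathbb Z^L$. Almost every point is typical. Fix such a point and a rectangle $B=[-\sigma,\sigma]+\mathrm i[0,1]$.

Write $y=y'+\eta/T$ and $s=\zeta+\mathrm iT$. Here $y'$ is near $y^0$, $\eta\in V^m$ has $|\eta|\le1$, $\zeta\in B$, and $T$ is a large integer. Then $y^s$ equals

$$Z=z\,y'^{\,\zeta}\exp\!\big((\epsilon\zeta+\mathrm i)\,\epsilon^{-1}\log(1+\epsilon\eta/y')\big),\qquad z=y'^{\,\mathrm iT},\quad\epsilon=1/T.$$

Regard $\omega=(y',z,\epsilon)$ as a free parameter. The function $Z$ is holomorphic across $\epsilon=0$. At $\omega_0=(y^0,z,0)$, with all $|z_\nu|=1$, it equals $ze^f$, where $f=\zeta\,\ell(y^0)+\mathrm i\eta/y^0$.

We first show that at $\omega_0$ the set $\{(\eta,\zeta):Z\in W\}$ contains no holomorphic graph $\zeta(\eta)$. On such a graph, (4) allows at most one independent rational relation among the $f_\nu$ modulo constants.

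- If there is none, then $\operatorname{trdeg}\mathbb C(f)\le\operatorname{rank}df+1$, since $f$ is a linear map restricted to a hypersurface.
- If there is one, then $\zeta$ is affine and $\operatorname{trdeg}\mathbb C(f)=\operatorname{rank}df$.

In both cases Ax's theorem gives $\operatorname{trdeg}\mathbb C(e^f)\ge L-1$, which contradicts $\dim W\le L-2$.

Next we make this quantitative near a point $(\omega_0,\eta_0,\zeta_0)$ at which $Z\in W$. Let $\Delta$ be a maximal minor of $Q$ that is not the zero polynomial. By rational independence, $\Delta(Z)$ is not identically zero in $\zeta$ at $(\omega_0,\eta_0)$. Weierstrass preparation writes it as a unit times a monic polynomial in $\zeta$, with roots $\zeta_1,\dots,\zeta_l$ depending on $(\omega,\eta)$.

By the graph alternative there is $\eta_1$ near $\eta_0$ such that, at $(\omega_0,\eta_1)$, no root gives a point of $W$. Choose a linear combination $\tilde\Delta$ of maximal minors that is nonzero at all those points. Then

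$$\mathcal R(\omega,\eta)=\prod_j\tilde\Delta\big(Z(\omega,\eta,\zeta_j)\big)$$

is holomorphic, and $\mathcal R(\omega_0,\cdot)\not\equiv0$.

If all maximal minors are smaller than $\delta$ at some $\zeta$ near $\zeta_0$, then $\zeta$ is within $C\delta^{1/l}$ of a root. Hence $|\mathcal R|\le C\delta^{1/l}$. Apply Weierstrass preparation to $\mathcal R$ along a real direction in $\eta$. The real $\eta$ near $\eta_0$ satisfying this inequality have measure at most $C\delta^a$ for some $a>0$, uniformly for $\omega$ near $\omega_0$.

Near points with $Z\notin W$ the corresponding estimate is trivial. By compactness in $(z,\eta_0,\zeta_0)$, one pair $C,a$ works for all $y'$ near $y^0$ and all large $T$.

Cover a neighborhood of $y^0$ by balls of radius $1/T$ with bounded overlap, and take $\delta=T^{-2/a}$. The $y$ for which all minors are smaller than $\delta$ somewhere in $B+\mathrm iT$ have measure $O(T^{-2})$. The Borel–Cantelli lemma and Cramer's rule give (c) almost everywhere near $y^0$. Negative imaginary parts follow by conjugation, and countably many neighborhoods and strips suffice. ∎

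*4. Uniqueness near rest.* In the next two lemmas, assume (3) and the conclusions of Lemma 3.

Put $w(u)=\psi(e^{-u})$, smoothly cut off to the left of a large fixed $u_0$. Let $w^\varphi$ correspond to $\varphi$. Decrease $\delta$ so that (3) involves only $u>u_0$.

For a distribution $w$ define

$$\|w\|_{\sigma}=\sup\big\{e^{\sigma U}|\langle w,f\rangle|:\ U\in\mathbb R,\ f\in C_c^\infty(U,U+1),\ \|f\|_{C^j}\le1\big\}.$$

The order $j$ may increase from line to line, depending only on $\sigma$ and the ramps. Let $\mathcal D_\sigma$ consist of the distributions that vanish on a left half-line and have finite norm for some $j$. We need three facts.

*Transforms.* For $w\in\mathcal D_\sigma$, a partition of unity shows that $\hat w(s)=\langle w,e^{su}\rangle$ is holomorphic for $\operatorname{Re}s<\sigma$, with polynomial growth on closed substrips. Moreover,

$$\langle w,f\rangle=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\gamma}\hat w(s)\hat f(-s)\,ds,\qquad\gamma<\sigma.\tag{5}$$

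For $f\in C_c^\infty(U,U+1)$ we have $|\hat f(-s)|\le Ce^{-\gamma U}(1+|s|)^{-j}\|f\|_{C^j}$ on this line. Thus any polynomially bounded function put in place of $\hat w$ defines a distribution with finite norm $\|\cdot\|_\gamma$.

*Linearization.* We have $-\log F_{ki}(e^{-u})=u-\log\alpha_{ki}+O(e^{-u})$, with the same error bound for all derivatives. Hence (2) gives

$$P_0w=Ew+g_0,\qquad \widehat{P_0w}=P\hat w,\qquad\|Ew\|_{\sigma+1}\le C\|w\|_\sigma.\tag{6}$$

Here $P_0$ uses the exact translations by $-\log\alpha_{ki}$, and $E$ contains the differences from the true arguments, cut off on the left. The term $g_0$ is continuous and supported in a fixed compact set. To verify the bound on $E$, move the change of variable onto the test function. This changes it by at most $Ce^{-U}\|f\|_{C^{j+1}}$ in $C^j$.

*Iteration.* In the variable $u$, a composition $H$ of $l$ maps $h_{ij}$ satisfies $H(u)\ge u+l\log(1/\theta)-C$. The function $\log H'$ is a sum of terms that decay geometrically along the orbit. Differentiation and induction bound it, and each of its derivatives, independently of $l$. Changing variables in each term of $S^l$ therefore gives

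$$|\langle S^lw,f\rangle|\le C(A\theta^\sigma)^l\,\|w\|_\sigma\|f\|_{C^j},\qquad\sigma\ge0,\tag{7}$$

for $f$ supported in a unit interval in the domain of (3).

**Lemma 4.** *Every continuous solution of (2) is trivial on the intervals $[0,\delta x_i]$.*

*Proof.* Subtract $\psi(0)\in V$. Then $w\in\mathcal D_0$ and $w(u)\to0$.

Suppose that $w\in\mathcal D_\sigma$ with $\sigma\ge0$. By (6), $P\hat w$ extends holomorphically to $\operatorname{Re}s<\sigma+1$. By Cramer's rule and Lemma 3, $\hat w$ extends meromorphically to $-p<\operatorname{Re}s<\sigma+1$. It has polynomial growth at infinity and poles at most at $0$ and $p$.

A pole at $p$ is simple, with residue in $\mathbb Cc$. Indeed, the two leading coefficients $b_0,b_1$ of a higher pole would satisfy $P(p)b_0=0$ and $P'(p)b_0+P(p)b_1=0$, contrary to (b).

Move the contour in (5) from a line in $-p<\operatorname{Re}s<0$ to $\operatorname{Re}s=\sigma'$, where $\sigma<\sigma'<\sigma+1$ and $\sigma'\ne p$. The residue at $0$ contributes a polynomial in $u$. Testing against translates of one bump function shows that this polynomial is zero, because $w\to0$.

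Thus $w\in\mathcal D_{\sigma'}$, unless the step crosses $p$. At that one step we obtain $w-aw^\varphi\in\mathcal D_{\sigma'}$ for some $a$, since $w^\varphi=ce^{-pu}+O(e^{-(p+1)u})$. We then continue with the solution $w-aw^\varphi$, whose transform has no pole at $0$ or $p$.

It follows that $w-aw^\varphi$ belongs to every $\mathcal D_\sigma$. It is fixed by $S$, so (7) with $A\theta^\sigma<1$ shows that it vanishes on the domain of (3). ∎

*5. Stability near rest.*

**Lemma 5.** *For $0<\beta\le1$ there are $C,\gamma>0$ with the following property. Let the $\psi_i$ have $C^\beta$ norm at most one on the recorded force ranges, and let $|N\psi(F_k(t))|\le\varepsilon\le1$ for all $k,t$. Then $\psi$ is within $C\varepsilon^\gamma$ of a trivial solution $a\varphi+v$, with $|a|\le C$, on the intervals $[0,\delta x_i]$.*

*Proof.* We may assume $\beta<p$ and $\varepsilon>0$. Since $\psi(0)$ is within $C\varepsilon$ of $V$, we may also assume $\psi(0)=0$. Equation (6) now has an additional term $r$, with

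$$|r|\le C\min(\varepsilon,e^{-\beta u})\le C\varepsilon^{1/2}e^{-\beta u/2}.$$

We first construct a left inverse of $P$ on any closed vertical strip in $\operatorname{Re}s>0$. Let $\Pi$ be a projection onto $\mathbb Cc$, and put $D(s)=I-\Pi+\Pi/(s-p)$. By Lemma 3, $PD$ is entire and injective on a slightly wider strip. Its maximal minors $\Delta_j$ satisfy a polynomial lower bound on $\sum|\Delta_j|^2$ there.

Following Hörmander [4], put $\omega_j=\bar\Delta_j/\sum_l|\Delta_l|^2$ and solve $\bar\partial b_{jl}=\omega_j\bar\partial\omega_l$. Integration over the wider strip against $e^{(s-s')^2}/(\pi(s-s'))$ gives polynomially bounded solutions. The functions

$$\Theta_j=\omega_j+\sum_l(b_{jl}-b_{lj})\Delta_l$$

are holomorphic and satisfy $\sum\Theta_j\Delta_j=1$. Cramer's rule now gives a holomorphic left inverse of $PD$. Multiplying by $D$ gives a left inverse $\Gamma$ of $P$. It has polynomial growth and only a simple pole at $p$, whose residue has range in $\mathbb Cc$.

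We claim that for arbitrarily large $\sigma$ there is $\kappa>0$ such that

$$w=aw^\varphi+w_1+w_2,\qquad |a|\le C,\quad\|w_1\|_\sigma\le C,\quad\|w_2\|_{\beta/4}\le C\varepsilon^\kappa,\tag{8}$$

with $w_1,w_2$ vanishing on a fixed left half-line. This holds for $\sigma=\beta$, with $w_1=w$ and $\kappa=1/2$.

Suppose it holds for some $\sigma\neq p$, and let $\sigma<\sigma'<\sigma+1$ with $\sigma'\ne p$. Then $P_0(w_1+w_2)=g_1+g_2$, where $g_1=Ew_1+g_0$ and $g_2=Ew_2+r$. These satisfy $\|g_1\|_{\sigma+1}\le C$ and $\|g_2\|_{\beta/2}\le C\varepsilon^\kappa$.

On $\operatorname{Re}s=\beta/4$ the transform of $w_1+w_2$ equals $\Gamma\hat g_1+\Gamma\hat g_2$. The second term defines a new $w_2$. Moving the contour of the first term to $\sigma'$ gives a new $w_1$ and, if $\sigma'>p$, a residue $a'ce^{-pu}$ with $|a'|\le C$.

If $\sigma<p<\sigma'$, add $a'$ to $a$ and absorb $a'(ce^{-pu}-w^\varphi)$ into $w_1$. If $\sigma>p$, compare the old and new decompositions on a bump function at $U$. This gives

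$$|a'|\le C\big(e^{-(\sigma-p)U}+\varepsilon^\kappa e^{pU}\big).$$

Optimizing $U$ bounds $a'$ by a positive power of $\varepsilon$, so the residue can be absorbed into $w_2$ after decreasing $\kappa$. Cutting off on the left completes the induction.

Take $\sigma$ with $A\theta^\sigma<1$. The function $\tilde w=w-aw^\varphi$ satisfies (3) up to $O(\varepsilon)$. By (7) and (8),

$$|\langle\tilde w,f\rangle|\le C\big((A\theta^\sigma)^l+A^l\varepsilon^\kappa\big)\|f\|_{C^j}.$$

Choosing $l$ to be a small multiple of $\log(1/\varepsilon)$ gives the bound $C\varepsilon^{\kappa'}\|f\|_{C^j}$ with $\kappa'>0$.

Since $\tilde w$ is uniformly Hölder, testing against a bump of width $h$ gives $|\tilde w|\le C(h^\beta+\varepsilon^{\kappa'}h^{-j-1})$. Optimize $h$ and take the real part of $a$. ∎

*6. Continuation to large forces.* Suppose each $\psi_i$ is known on $[0,b_i]$. Follow each ramp for as long as the moment arm vectors of the muscles with $F_{ki}(t)\le b_i$ span $\mathbb R^d$. At those instants, (2) determines all remaining $\psi_i(F_{ki}(t))$ linearly. Enlarge the intervals accordingly and repeat. Each round multiplies errors by at most a constant.

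**Lemma 6.** *Assume (A), and either general position or $m>n$. For almost all directions, this process, started from any positive $b_i$, reaches the end of some ramp in finitely many rounds.*

*Proof.* Otherwise the times reached converge to $\tau_k>0$, and the endpoints converge to limits $b_i$. The muscles with $F_{ki}(\tau_k)<b_i$ do not span $\mathbb R^d$. If they did, a late round would pass $\tau_k$ or reach $T_k$.

Let $Y_k$ be the set of the other muscles. The vectors $v_k=\varphi(F_k(\tau_k))\in V$ agree on $Y_k$ with the single vector $\varphi(b)$. For fixed sets $Y_k$, tuples $(v_k)$ that agree in this way with some vector form a linear subspace $\mathcal L\subset V^m$.

If $v_1=v_2$, then $e_1$ and $e_2$ are parallel, which is a null event. Otherwise we show that $\dim\mathcal L<m(d-1)$.

- Suppose $m>n$. By (A), deleting one muscle does not reduce the rank, so $|Y_k|\ge2$. Hence $\dim\mathcal L\le n+m(d-2)<m(d-1)$.
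- Suppose general position holds and $q<d$. Then $|Y_k|\ge q+1$, so $\dim\mathcal L\le n+m(d-q-1)<m(d-1)$, because $mq>n$.
- Suppose general position holds and $q\ge d$. Each $v_k-v_1$ has at least $q-d+2$ zero coordinates. If this number is at least $d$, then $v_2=v_1$. If not,
$$\dim\mathcal L\le d+(m-1)(2d-q-2)=m(d-1)+1-(m-1)(q-d+1).$$
This is less than $m(d-1)$, since $mq>n$ excludes $m=1$ and the case $m=2$, $q=d$.

The directions $e_k=R\varphi^{-1}(v_k)/\tau_k$ thus lie in one of finitely many smooth images of manifolds of dimension less than $md$. These images are null sets. ∎

**Results and conclusions**: The assumptions on $R$ made in Step 1 remain in force.

**Theorem 1 (identification, construction and stability).** *Let $K$ be regular and let (A) and (B) hold. For almost every $(e_1,\dots,e_m)\in\mathcal C^m$, and ramps of any positive lengths, there are $F_i^*>0$ with the following properties.*

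*(i) Every additive $C^1$ objective that explains the ramps has derivatives $\psi_i=aJ_i'+v_i$ on $[0,F_i^*]$, for some $a\in\mathbb R$ and $v\in V$.*

*(ii) The exponent $p$ is the only $s$ with $\operatorname{Re}s>0$ at which $P(s)$ has a kernel. Up to a common factor, the ramps determine the expansion $\varphi_i\sim\sum_jc_i^{(j)}x^{p+j}$. If $\varphi^{[j]}$ is its truncation at index $j$, and $A\theta^{p+j+1}<1$, then*

$$J_i'=\lim_{l\to\infty}\big(S^l\varphi^{[j]}\big)_i\quad\text{on }[0,\delta x_i],\tag{9}$$

*with uniform geometric convergence. Finitely many rounds of Step 6 give $J_i'$ on $[0,F_i^*]$.*

*(iii) For each $0<\beta\le1$ there are $C,\gamma>0$ such that the following holds. If the $\psi_i$ have $C^\beta$ norm at most one on the recorded ranges and satisfy (2) up to $\varepsilon\le1$, then $\psi$ is within $C\varepsilon^\gamma$ of a trivial solution on the intervals $[0,F_i^*]$.*

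*If the moment arms are in general position, or if $m>n$, one may take the whole common range, $F_i^*=\min_k\max_tF_{ki}(t)$.*

*Proof.* Null sets of $y$ correspond to null sets of directions, so Lemmas 1 and 3 apply. Lemmas 4 and 5 give (i) and (iii) with $F_i^*=\delta x_i$.

Lemma 3 identifies $p$, and identifies $c^{(0)}=c$ up to scale. The coefficient of $t^{p+j}$ in (2) is $P(p+j)c^{(j)}$ plus terms involving only earlier coefficients and the Taylor coefficients of the ramps. Since $P(p+j)$ is injective for $j\ge1$, it determines $c^{(j)}$.

Finally, $S\varphi=\varphi$ and $\varphi-\varphi^{[j]}=O(x^{p+j+1})$. The error in (9) is therefore $O((A\theta^{p+j+1})^l)$. Lemma 6 gives the last assertion. ∎

For a single Schröder equation and the initial function $x^p$, formula (9) is the Koenigs limit used in [10].

Following [11], call $R$ *splittable* if $\rho(X)+\rho(X^c)=d$ for some nonempty proper $X$. In that case the two groups of terms can be rescaled independently, whatever loads are applied.

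**Theorem 2 (the number of ramps).**

*(i) In general position, (A) and (B) hold exactly when $m(n-d)>n$.*

*(ii) If $R$ is not splittable, they hold for every $m\ge d+2$.*

*(iii) Suppose that (B) fails, or that $m(|X|-d_X)<|X|$ for some $X$, or that general position holds and $m(n-d)\le n$. Then for every power law, almost all directions and any finite ramp lengths, the ramps are also explained by a strictly convex additive $C^1$ objective that is not trivial on any neighborhood of rest.*

*Proof.* (i) Here $|X|-d_X=\min(|X|,q)$, so (A) is equivalent to $mq>n$. Condition (B) already follows from $mq\ge n$. Indeed, if one part of the partition has rank $d$, then $\sum\rho(X_j)-d\ge t-1$. Otherwise $\sum\rho(X_j)-d=q$, and $mq\ge n\ge t$.

(ii) No column of $N$ is zero, so $|X|-d_X\ge1$ and $|X|\le(d+1)(|X|-d_X)$. This gives (A).

Generic $y_k$ span $V$, so a kernel vector $b$ of $Q(y)$ satisfies $bV\subset V$. The eigenspaces of $\mathrm{diag}(b)$ would split $R$ unless $b$ is constant. Lemma 2 gives (B).

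(iii) If (B) fails, take a nonconstant real $b\in\ker Q(y)$ and put $\psi_i=(1+\delta b_i)\varphi_i$ with $\delta$ small.

In the other cases it suffices to find $s$ with $\operatorname{Re}s>p$ and $0\ne b\in\ker P(s)$. The ramps of a power law are $F_k=t\alpha_k$, so

$$\psi_i(x)=c_ix^p+\delta\operatorname{Re}(b_ix^s)$$

solves (2). We take $b$ real if $s$ is real. For small $\delta$ these functions increase on the recorded ranges, and they can be continued increasingly beyond them.

If $m(|X|-d_X)<|X|$, the columns of $P(s)$ indexed by $X$ are dependent for every $s$. It remains to treat general position with $mq=n$.

Now each $I_k$ in Lemma 1 has $q$ elements, and $a_{ij}\ne0$ for all $i\in I_k$, $j\notin I_k$. We may therefore rescale the rows and columns of the array $\alpha$ so that

$$\alpha_{ki}=1\ \ (i\in I_k),\qquad\alpha_{ki}<1\ \ (i\notin I_k).$$

This multiplies $P(s)$ by invertible diagonal matrices.

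Put $\Delta=\det Q$. As $\sigma\to\infty$, $\Delta(\alpha^\sigma)$ has a nonzero limit, which we may take to be positive. Put $G_{ki}(\sigma)=(z_{ki}\,\partial\Delta/\partial z_{ki})(\alpha^\sigma)$. This tends to the same limit if $i\in I_k$, and to zero otherwise.

Suppose that $\Delta(\alpha^s)$ has no zero with $\operatorname{Re}s>p$. The numbers $\log y_{ki}$ are rationally independent, and $\Delta$ is homogeneous in each row and column of $z$. By Kronecker's and Hurwitz's theorems, changing the sign of one variable $z_{ki}$ also gives a function with no zero there.

Thus $\Delta(\alpha^\sigma)-2G_{ki}(\sigma)$ has constant sign for $\sigma>p$. Letting $\sigma\downarrow p$ gives $G_{ki}(p)\le0$ for $i\notin I_k$.

By Lemma 2, $P(p)$ has rank $n-1$ and a positive kernel vector $b$. Its adjugate is the product of $b$ and a nonzero left kernel vector. Consequently

$$G_{ki}(p)=b_i\alpha_{ki}^p\kappa_{ki},\qquad \kappa_k\perp V,\qquad\sum_k\kappa_{ki}\alpha_{ki}^p=0,$$

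where the $\kappa_k$ are not all zero. For each $i$,

$$\sum_k\kappa_{ki}=\sum_{k:\ i\notin I_k}\kappa_{ki}(1-\alpha_{ki}^p)\le0.$$

But $\sum_k\kappa_k$ is orthogonal to a positive vector of $V$. So $\kappa_{ki}=0$ whenever $i\notin I_k$, and then the remaining $\kappa_{ki}$ vanish too. This is a contradiction. ∎

For the model of [10], with one function shared by all muscles, a single contraction is enough.

**Theorem 3 (a common function).** *Let $K=\sum_iJ(F_i)$ be regular and let $n\ge d+2$. Among objectives of the same form, the conclusions of Theorem 1 hold near rest for one ramp in almost every direction of $\mathcal C$. Here $P(s)=N\alpha^s$, and the trivial solutions are $aJ'+v$ with $v\mathbf 1\in V$. If general position holds and no three of the points $r_i$ are collinear, the conclusions hold up to the largest recorded force.*

*Proof.* Replace $Q(z)$ by the single column $Nz$. Then $W=V$, which has codimension $q\ge2$. The proof of Lemma 3 applies with $V$ in place of $W_X$, and the kernel at $s=p$ is automatically one-dimensional.

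For (3), take a minimal dependent set of moment arm vectors, and express the member with the largest $\alpha_i$ through the others. The $\alpha_i$ are distinct for almost every direction, so this recursion contracts. Lemmas 4 and 5 apply unchanged.

If continuation stalls, at least $q+1\ge3$ coordinates of $\varphi(F(\tau))\in V$ are equal. By noncollinearity this confines the vector to finitely many subspaces of dimension $d-2$. The corresponding directions form a null set. ∎

In general position, then, the exact number of generic ramps that identifies every regular additive objective is

$$m^*=\left\lfloor\frac{n}{n-d}\right\rfloor+1 .$$

It is two as soon as $n>2d$. It is three for four-finger pressing with prescribed total force and moment. The case $n=d+1$ shows that the bound $d+2$ in Theorem 2 cannot be lowered.

The results also cover ramps that start from a preload with positive optimal forces $F^0$ and increase all forces. For any smooth objective with $J_i''>0$, the functions $\varphi_i(F_i^0+x)-\varphi_i(F_i^0)$ are regular with $p=1$.

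Parallel moment arms cause no difficulty near rest. If $r_j=\lambda r_i$, then (2) gives $\psi_j(F_{kj})=\lambda\psi_i(F_{ki})$, and Lemmas 1–5 apply to the equations for one representative of each parallel class.

Three questions remain open here. Outside general position, we have not decided the borderline case in which (B) holds and (A) fails only by equality. Outside general position with $m\le n$, identification is proved only near rest. Finally, the constants $C$ and $\gamma$ may depend on the limb, the objective and the ramps, and the best stability exponent is not determined.
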